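# Counting Paths Is Asymptotically Sharp for Deep Semi-Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-random network with $H$ hidden layers of width $n$ has frozen random gates, $O(Hn^2)$ trainable weights, and about $n^H$ paths. We ask which of these two counts decides its approximation power on Barron's class in dimension $d$. Counting paths shows that accuracy $\varepsilon$ requires width of order $\varepsilon^{-d/H}$. We prove that width $\varepsilon^{-d/H-O(H)}$ suffices, for nested random gates of any fixed smoothness. The path count thus gives the true exponent, up to a factor $1+o(1)$, whenever $H=o(\sqrt d)$. Behind a thin first layer, the remaining widths matter essentially only through their product. At a depth of order $\sqrt d$ that does not depend on $\varepsilon$, the network needs only $\varepsilon^{-O(\sqrt d)}$ weights, whereas every fixed basis needs of order $\varepsilon^{-d}$ elements. The proof uses near-linear relations among the random first-layer directions, and recovers individual first-layer gates from deeper layers.

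## Introduction

Kawaguchi et al. (2017) introduced networks in which each trainable linear unit is multiplied by a gate. The gates come from a second network that is drawn at random and never trained. The output is a sum over paths, so it lies in a fixed linear space of dimension at most $(d+1)n_1\cdots n_H$. From this they deduced that the worst-case error on Barron's class is at least of order $(n_1\cdots n_H)^{-1/d}$. They offered the bound as intuition for the benefit of depth, cautioned that it might not be tight, and left upper bounds to future work.

There are good reasons to doubt that the bound can be attained:

- The $n^H$ path coefficients are tied together by $O(Hn^2)$ weights. On Lipschitz functions, this limits the rate to $n^{-2/d}$ at every fixed depth (Proposition 5).
- A single layer spans $O(n)$ functions, enough to resolve all frequencies only up to about $n^{1/d}$. Multiplying $H$ such band-limited functions reaches frequency $Hn^{1/d}$, while the bound calls for $n^{H/d}$.
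- The gates are isotropic and nested. They have no tensor-product structure, and after the first layer they are not even ridge functions.

Can so few weights make use of so many paths? In particular, is the product of the widths really the quantity that matters? We show that the answer is yes in high dimension:

- The optimal width is $\varepsilon^{-\gamma}$ with $d/H\le\gamma\le d/H+O(H)$.
- With a thin first layer, the threshold for the product of the widths is $\varepsilon^{-d(1+o(1))}$. This holds for $H=o(\sqrt d)$, however the product is divided among the later layers, provided that none of them is too narrow.
- The law fails once $H>d+4$, and we identify an obstruction that stops our construction at depth of order $\sqrt d$.

## Background

**Fixed features.** For any $N$ fixed functions, some member of Barron's class is at distance of order at least $N^{-1/d}$ from their span (Barron 1993). Related lower bounds for random features are due to Yehudai and Shamir (2019) and Hsu et al. (2021). Liu, Mao, and Xu (2025) obtain optimal Sobolev rates for one hidden layer with fixed weights, which give the matching rate $N^{-1/d}$ on Barron's class. A semi-random network with one hidden layer is a model of this linear kind.

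**Trained features.** When the hidden weights are trained, one layer achieves the dimension-free rate $n^{-1/2}$ (Barron 1993). See Ma and Yang (2026) for deep networks, and He et al. (2026) for networks in which only some neurons are trained. In our setting, no weight inside a nonlinearity is trained.

**Frozen gates.** Fiat, Malach, and Shalev-Shwartz (2019) study optimization and generalization for one gated layer. Lakshminarayanan and Singh (2020) study the kernel formed by the paths of a deep gated network. To our knowledge, no earlier result gives an approximation exponent that improves with the fixed depth of such a network.

**Borrowed tools.** We follow Barron (1993) in writing waves as mixtures of ridge functions and in sparsifying by Maurey's sampling argument. Our second-moment count is of the kind used for multidimensional random subset sums (Becchetti et al. 2022). Approximate inversion of a random layer by its transposed weights appears in Arora, Liang, and Ma (2015). Extracting polynomials from a random layer through Hermite coefficients is also standard (see, e.g., Bai and Lee 2019).

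## Multilayer Model

Fix integers $s\ge0$ and $d,H\ge 1$. Let $\sigma_s(z)=z^s\mathbf 1[z>0]$, $\Omega=[0,1]^d$, and $R=\sqrt d$. The gates of layer $l$ form a vector $g^l(x)\in\mathbb R^{n_l}$ whose first entry is the constant $1$. For $k\ge2$,

$$g^1_k(x)=\sigma_s(r_k\cdot x-b_k),\qquad g^l_k(x)=\sigma_s\!\left(z^l_k\cdot g^{l-1}(x)/\sqrt{n_{l-1}}\right)\quad(l\ge2).$$

Here $r_k$ is uniform on the unit sphere, $b_k$ is uniform on $[-2R,2R]$, and $z_k^l$ is a standard Gaussian vector, all independently. With $D_l(x)=\operatorname{diag}(g^l(x))$, the network computes

$$\hat f(x)=(1,x^\top)\,W^{(1)}D_1(x)\,W^{(2)}D_2(x)\cdots D_H(x)\,W^{(H+1)}. \tag{1}$$

Only the $W^{(l)}$ are trainable. This is the multilayer model of Kawaguchi et al. (2017), with the sampling laws made specific. Their linear and squared semi-random units are the cases $s=0$ and $s=1$.

Barron's class $\Gamma$ consists of the real functions

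$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)\,\tilde f(d\omega),\qquad \int|\omega|\,|\tilde f|(d\omega)\le1.$$

For a given draw of the gates, define

$$\mathcal E=\sup_{f\in\Gamma}\ \inf_{W}\ \|f-\hat f\|_{L^2(\Omega)}.$$

A single draw must therefore serve all targets. Theorem 5 of Kawaguchi et al. (2017) states that, for every draw,

$$\mathcal E\ge c_d\,(n_1\cdots n_H)^{-1/d}, \tag{2}$$

where $c_d>0$ depends only on $d$. Below, "with high probability" means with probability tending to one as $\varepsilon\to0$, with $s$, $d$ and $H$ fixed. Proofs are given in the appendix.

### Benefit of Depth

Let $\gamma_s(d,H)$ be the infimum of those $\gamma$ for which some choice of widths $n_1,\dots,n_H\le\varepsilon^{-\gamma}$ gives $\mathcal E\le\varepsilon$ with high probability.

**Theorem 1** (Width exponent) *For all $s$, $d$ and $H$,*

$$\frac dH\ \le\ \gamma_s(d,H)\ \le\ \frac dH+6(s+1)H .$$

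For fixed $s$, we obtain $\gamma_s(d,H)=(1+o(1))\,d/H$ as $d\to\infty$ with $H=o(\sqrt d)$. Two further consequences are immediate.

First, depth forms a strict hierarchy: $\gamma_s(d,H+1)<\gamma_s(d,H)$ whenever $d>6(s+1)H(H+1)^2$.

Second, appending a layer of width one leaves the function class unchanged, so $\gamma_s$ is nonincreasing in $H$. Hence

$$\gamma_s(d,H)=O(d/H+\sqrt d)$$

at every depth. At depth $\lceil\sqrt d\,\rceil$ the network needs only $\varepsilon^{-O(\sqrt d)}$ weights. A fully random feature model of any depth needs of order $\varepsilon^{-d}$ features.

### Distribution of the Widths

The bound (2) depends on the widths only through their product. The next theorem shows that the same is nearly true of the network.

**Theorem 2** (Product law) *Let $2\le H\le\sqrt{d/(s+1)}$ and $\nu=4\sqrt{(s+1)d}$. Let $n_l=\lceil\varepsilon^{-\alpha_l}\rceil$, where $\alpha_1=\nu$ and $\alpha_2,\dots,\alpha_H\ge3\nu$ are otherwise arbitrary.*

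*(i) If $\sum_l\alpha_l<d$, then $\mathcal E>\varepsilon$ for all small $\varepsilon$ and every draw of the gates.*

*(ii) If $\sum_l\alpha_l\ge d+4H\nu$, then $\mathcal E\le\varepsilon$ with high probability.*

Our constructions use a first layer that is thinner than the others. The same effect is available with equal widths, because Kawaguchi et al. (2017) allow the bias to be uniform on any interval that covers the radius of the domain. Suppose that $b_k$ is uniform on $[-2R,B]$ with $B>2R$. Call a first-layer gate *live* if it is the constant gate or has $b_k\le2R$. All other gates vanish on $\Omega$. In this variant we normalize the second layer by the number of live gates instead of $n_1$, which changes nothing when $s=0$.

**Corollary 3** (Equal widths) *Let $n_1=\dots=n_H=n$ and $\gamma>d/H+6(s+1)H$. There is a choice $B=B(n)$ such that, with probability tending to one as $n\to\infty$,*

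$$c_d\,n^{-H/d}\le\mathcal E\le n^{-1/\gamma}.$$

All three upper bounds follow from one statement. Call an integer $a\ge1$ *admissible* if $a\le s$ or $a-s$ is odd. Thus $1$ is admissible, and consecutive admissible integers differ by at most two.

**Theorem 4** (Sufficient widths) *Let $a_1=1$, let $a_2,\dots,a_H$ be admissible, and put $q=\sum_la_l$ and $\beta=2(s+1)q$. Suppose that $n_l=\varepsilon^{-\alpha_l+o(1)}$, where*

$$\alpha_1>\max\Big\{\beta,\ \frac{d+\beta}{q}\Big\},\qquad \alpha_l>a_l\alpha_1+2\beta\quad(2\le l\le H). \tag{3}$$

*Then $\mathcal E\le\varepsilon$ with high probability.*

The mechanism is as follows. Because a first-layer gate is not smooth, it contains arbitrarily high frequencies along its own direction. A product of $q$ gates therefore contains high frequencies throughout the span of $q$ directions. Once $n_1^q$ exceeds $\varepsilon^{-d}$, these spans pass within $\varepsilon$ of every unit vector.

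For a given target, only about $\varepsilon^{-\beta}$ of the products are needed, and this exponent does not involve $d$. The large number of paths thus provides a large supply to choose from, while the weights only have to record the choice. Finally, layer $l$ can reproduce any product of $a_l$ first-layer gates on a small block of its own units. The chosen products can then be routed through disjoint blocks.

### Limits of the Path Count

The number of weights becomes the binding constraint for very deep networks and for larger classes of targets.

**Proposition 5** (Counting weights) *For all $s$, $d$ and $H$, we have $\gamma_s(d,H)\ge d/(d+4)$. In particular, $\gamma_s(d,H)>d/H$ when $H>d+4$. On the unit ball of $W^{1,\infty}(\Omega)$, the worst-case $L^2$ error of networks of width at most $n$ is at least $cn^{-2/d}$, where $c>0$ depends only on $d$ and $H$.*

The *mass* of a polynomial in the first-layer gates is the sum of the absolute values of its coefficients. With $K\approx1/\varepsilon$, our construction uses about $K^{\alpha_1}$ gates and mass at most of order $K^{(s+1)q-1}$, where $q$ can be taken of order $d/\alpha_1$. The next result shows that an exponent of this order is necessary.

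**Proposition 6** (Number of gates versus mass) *Fix $\alpha>0$ and $q\ge1$. There are $c_0,c>0$ such that the following holds for all large $K$. For any family of at most $K^\alpha$ first-layer gates, there is an $f\in\Gamma$ such that every polynomial $P$ of degree at most $q$ in these gates with $\|f-P\|_{L^2(\Omega)}\le c_0/K$ has mass at least $cK^{d/(4\alpha+2)-1}$.*

Hence either the number of gates or the mass must be $K^{\Omega(\sqrt d)}$. The widths in our construction exceed both, so it cannot give $\gamma_s=o(\sqrt d)$. This limits the construction, and is not a lower bound for all networks of the form (1).

## Conclusion

We showed that counting paths gives the leading term of the optimal width exponent of deep semi-random networks on Barron's class, at all depths $H=o(\sqrt d)$. With a thin first layer, the threshold is governed by the product of the widths.

These results concern approximation only. We make no claim that gradient descent finds the weights, and we have not tracked how the constants depend on $d$. Two questions remain open. We do not know the order of $\gamma_s(d,H)$ when $H\gg\sqrt d$. We also do not know whether Corollary 3 holds with a bias distribution that is independent of $n$. Our recovery of individual gates needs the first layer to be effectively thinner than the rest.

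# Appendix

## Proof of Theorem 4 (Sufficient Widths)

We prove the following equivalent-looking but more convenient statement: if $n_l=K^{\alpha_l+o(1)}$ and (3) holds, then for every $\delta>0$ we have $\mathcal E=O(K^{-1+\delta})$ with high probability as $K\to\infty$. The theorem follows on taking $K=\varepsilon^{-1-\delta'}$ with $\delta'>0$ small, and then $\delta$ smaller still. This rescaling preserves (3) because its inequalities are strict.

Put

$$M=\lceil K^\beta\rceil,\qquad\eta=K^{-\beta/2},\qquad e_\xi(x)=e^{i\xi\cdot x}.$$

For a tuple $J$ of indices from $\{2,\dots,n_1\}$, put $\Phi_J=\prod_{j\in J}g^1_j$. Constants $c$ do not depend on $K$ or on the target, and may change from line to line. For tuples of length at most $q$, we have $|\Phi_J|\le c$ on $\Omega$.

Write $X=O_*(y)$ if $(\mathbb E|X|^p)^{1/p}\le c_py$ for every finite $p$, uniformly in $x\in\Omega$ and in any indices on which $X$ depends. Such bounds multiply, by Hölder's inequality. We use two further facts.

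**(A)** Suppose that, conditionally on some $\sigma$-field, $X_1,\dots,X_N$ are independent with $L^p$ norms at most $c_pV$ for all $p$, where $V=O_*(y)$. Then their average differs from its conditional mean by $O_*(yN^{-1/2})$. This follows from the Marcinkiewicz–Zygmund inequality.

**(B)** If $X_\iota(x)=O_*(y)$ for $K^{O(1)}$ indices $\iota$, then $\|\max_\iota|X_\iota|\|_{L^2(\Omega)}\le K^\delta y$ with high probability. Indeed, for $p\ge2$ the $p$th moment of the left side is at most $K^{O(1)}(c_py)^p$, and we may apply Markov's inequality with $p$ large.

### Sparse Polynomials in the First-Layer Gates

Draw independent auxiliary radii $\tau_j\in[0,2]$ so that the vectors $\xi_j=\tau_jr_j$ are uniform in the ball of radius $2$. Fix a $1/K$-net $\mathcal N$ of the unit sphere with $O(K^{d-1})$ points.

**Lemma 7** *With high probability, for every $v\in\mathcal N$ there are $M$ pairwise disjoint $q$-tuples $J$ of distinct indices such that $|\sum_{j\in J}\xi_j-v|\le1/K$.*

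**Proof** Let $L=\lceil\log^2K\rceil$. Form $L$ disjoint groups of indices, each consisting of $q$ disjoint lists of length $N=\lfloor(n_1-1)/(qL)\rfloor$. Fix $v$ and one group, and consider the tuples that take one index from each list. Call such a tuple *good* if it satisfies the stated inequality.

The density of a sum of $q$ of the $\xi_j$ is bounded above, and is bounded below on the ball of radius $3/2$. So a tuple is good with probability $p\asymp K^{-d}$, uniformly in $v$. Two distinct tuples are both good with probability at most $cp^2$. To see this, condition on all the vectors except one that belongs only to the second tuple.

Let $Y$ count the good tuples. Let $Z$ count the ordered pairs of good tuples that share an index, including equal pairs. Then $\mathbb EY=N^qp$ and

$$\mathbb EZ\le N^qp+cN^{2q-1}p^2\le\theta\,(\mathbb EY)^2,\qquad\theta=c\,(K^dN^{-q}+N^{-1}).$$

The first condition in (3) gives $\theta M\to0$. Disjoint tuples are independent, so $\operatorname{Var}Y\le\mathbb EZ$. By the inequalities of Chebyshev and Markov, with probability at least $3/4-4\theta\ge1/2$ we have both $Y\ge\mathbb EY/2$ and $Z\le4\,\mathbb EZ$.

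On this event, apply Turán's theorem to the intersection graph of the good tuples. It gives at least $Y^2/Z\ge1/(16\theta)\ge M$ disjoint ones. The probability that all $L$ groups fail is at most $2^{-L}$, and $|\mathcal N|2^{-L}\to0$. ■

**Lemma 8** *With high probability, the following holds for every real function $u=\int\hat u(\xi)e_\xi\,d\xi$ with $\int(1+|\xi|)|\hat u(\xi)|\,d\xi\le1$. There are $q$-tuples $J_1,\dots,J_M$ and real numbers $c_1,\dots,c_M$ such that*

$$\sum_m|c_m|\le cK^{\beta/2-1},\qquad\Big\|u-\sum_mc_m\Phi_{J_m}\Big\|_{L^2(\Omega)}\le cK^{-1+\delta}.$$

**Proof** Fix a smooth function $\chi$ that vanishes on $(-\infty,-2R]$ and equals $1$ on $[-R,\infty)$. For $\tau\ge0$, put

$$A(\tau,b)=\frac{4R}{s!}\,\partial_b^{\,s+1}\big(\chi(b)e^{i\tau b}\big).$$

Then $|A(\tau,b)|\le c(1+\tau)^{s+1}$. Taylor's formula at $-2R$ gives, for $b$ uniform on $[-2R,2R]$,

$$\mathbb E_b\big[A(\tau,b)\,\sigma_s(y-b)\big]=e^{i\tau y}\qquad(|y|\le R). \tag{4}$$

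Condition on the $\xi_j$, and assume that the conclusion of Lemma 7 holds. The biases are still independent and uniform. For $v\in\mathcal N$, let $T_1,\dots,T_M$ be the tuples from that lemma. For $t\in[0,K]\cap K^{-1}\mathbb Z$, define

$$Q_{t,v}(x)=\frac1{(1+t)M}\sum_{m=1}^M\ \prod_{j\in T_m}A(t\tau_j,b_j)\,g^1_j(x).$$

The $M$ products are independent and bounded by $c(1+t)^{\beta/2}$. By (4), the $m$th product has mean $\exp(it\sum_{j\in T_m}\xi_j\cdot x)$, which is within $Rt/K$ of $e_{tv}(x)$. Since $\beta/2\ge1$, fact (A) yields

$$Q_{t,v}-\frac{e_{tv}}{1+t}=O_*\big(K^{-1}+(1+t)^{\beta/2-1}M^{-1/2}\big)=O_*(K^{-1}).$$

By (B), with high probability all these differences have $L^2$ norm at most $K^{-1+\delta}$. Moreover, each $Q_{t,v}$ has mass at most $cK^{\beta/2-1}$.

Now consider any $u$ as in the statement. Discarding the frequencies $|\xi|>K$ changes it by at most $1/K$. For $0<|\xi|\le K$, round $|\xi|$ down to a grid point $t(\xi)$, and choose $v(\xi)\in\mathcal N$ within $1/K$ of $\xi/|\xi|$. Then $|e_\xi-e_{t(\xi)v(\xi)}|\le R(1+|\xi|)/K$ on $\Omega$. Consequently,

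$$P_0=\operatorname{Re}\int_{|\xi|\le K}\hat u(\xi)\,(1+t(\xi))\,Q_{t(\xi),v(\xi)}\,d\xi$$

is within $cK^{-1+\delta}$ of $u$ in $L^2(\Omega)$. It is a real combination of the $\Phi_J$, of mass $S\le cK^{\beta/2-1}$.

Sample $M$ of its monomials independently, with probabilities proportional to the absolute values of their coefficients. Give each its sign and the weight $S/M$. The resulting sum has mass at most $S$ and mean $P_0$, and its expected squared $L^2$ distance from $P_0$ is at most $cS^2/M\le cK^{-2}$. Some realization attains this bound. ■

### Reading First-Layer Gates from Deeper Layers

Put $y^l(x)=g^l(x)/\sqrt{n_l}$ and $\rho_l(x)=|y^l(x)|$. For $k,l\ge2$ we then have $g^l_k=\sigma_s(z^l_k\cdot y^{l-1})$. Let $\zeta$ denote a standard normal variable, and let $U=\{|x|<2R\}\supset\Omega$.

**Lemma 9** *There are deterministic smooth positive functions $\bar\rho_l$ on $U$ such that $\rho_l^{\,t}=\bar\rho_l^{\,t}+O_*(\eta)$ for every fixed real $t$.*

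**Proof** For $x\in U$, define

$$\bar\rho_1(x)^2=\mathbb E\,g^1_2(x)^2=\frac{\mathbb E_r(r\cdot x+2R)^{2s+1}}{4R(2s+1)}.$$

This is a polynomial in $x$ that is positive on $U$. Set $\bar\rho_l^{\,2}=\kappa\,\bar\rho_{l-1}^{\,2s}$, where $\kappa=\mathbb E\,\sigma_s(\zeta)^2$.

By (3), $n_l^{-1/2}\le\eta$ for all $l$ when $K$ is large. Fact (A) gives $\rho_1^2=\bar\rho_1^{\,2}+O_*(\eta)$. Applied conditionally on the earlier layers, it also gives $\rho_l^2=\kappa\rho_{l-1}^{2s}+O_*(\eta)$. By induction, $\rho_l^2=\bar\rho_l^{\,2}+O_*(\eta)$.

On the event $\bar\rho_l/2\le\rho_l\le2\bar\rho_l$, the claim for general $t$ follows from the mean value theorem. The complementary event has probability smaller than any power of $1/K$. Every moment of $\rho_l^{\,t}$ is at most a power of $K$, because $\rho_l=O_*(1)$ and the constant gate ensures $\rho_l\ge n_l^{-1/2}$. So the complementary event is negligible. ■

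For each $l\ge2$, fix disjoint blocks $I_{l,1},\dots,I_{l,M}\subset\{2,\dots,n_l\}$, each of size $\lfloor(n_l-1)/M\rfloor$.

**Lemma 10** *For each $l\ge2$, there is a deterministic smooth positive function $\vartheta_l$ on $U$ with the following property. For every $m$ and every $a_l$-tuple $J$, there is a random vector $v_{l,m,J}$, supported on $I_{l,m}$ and not depending on $x$, such that*

$$v_{l,m,J}\cdot g^l(x)=\vartheta_l(x)\,\Phi_J(x)+O_*(\eta).$$

**Proof** Let $G(t)=\mathbb E\,\sigma_s(\zeta+t)$. For $a\le s$, the derivative $G^{(a)}(0)$ is a positive multiple of $\mathbb E\,\sigma_{s-a}(\zeta)$. For $a>s$, it equals $s!\,\varphi^{(a-s-1)}(0)$, where $\varphi$ is the standard normal density. Hence $G^{(a)}(0)\ne0$ for every admissible $a$.

For vectors $w_1,\dots,w_a$, write $w(t)=\sum_it_iw_i$ and define

$$\Psi(z;w_1,\dots,w_a)=\partial_{t_1}\cdots\partial_{t_a}\exp\big(w(t)\cdot z-|w(t)|^2/2\big)\Big|_{t=0}.$$

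This is a fixed polynomial in the numbers $w_i\cdot z$ and $w_i\cdot w_j$, and it is linear in each $w_i$. For standard Gaussian $z$, its $L^p$ norm is therefore at most $c_p\prod_i|w_i|$.

Shifting the Gaussian shows that, for $y\neq0$,

$$\mathbb E\big[e^{w\cdot z-|w|^2/2}\sigma_s(z\cdot y)\big]=|y|^s\,G(w\cdot y/|y|).$$

Differentiating this identity gives

$$\mathbb E\big[\Psi(z;w_1,\dots,w_a)\,\sigma_s(z\cdot y)\big]=G^{(a)}(0)\,|y|^{s-a}\prod_{i=1}^a(w_i\cdot y). \tag{5}$$

We first follow a single gate $j$ through the layers. Let $w^1_j$ be $\sqrt{n_1}$ times the $j$th basis vector, so that $w^1_j\cdot y^1=g^1_j$. For $l\ge2$, let $w^l_j$ have first entry zero and remaining entries

$$(w^l_j)_k=\frac{\sqrt{n_l}}{(n_l-1)\,G'(0)}\;w^{l-1}_j\cdot z^l_k .$$

By induction, $|w^l_j|=O_*(\sqrt{n_1})$. Condition on the layers before $l$, and apply (A) together with the case $a=1$ of (5). This gives

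$$w^l_j\cdot y^l=\rho_{l-1}^{\,s-1}\,(w^{l-1}_j\cdot y^{l-1})+O_*\big(\sqrt{n_1/n_l}\big).$$

By (3), the error term is $O_*(\eta)$. Induction and Lemma 9 now yield

$$w^l_j\cdot y^l=\lambda_l\,g^1_j+O_*(\eta),\qquad\lambda_l=\prod_{i<l}\bar\rho_i^{\,s-1}. \tag{6}$$

Next let $a=a_l$ and $J=(j_1,\dots,j_a)$. For $k\in I_{l,m}$, define

$$(v_{l,m,J})_k=\frac{\Psi(z^l_k;w^{l-1}_{j_1},\dots,w^{l-1}_{j_a})}{|I_{l,m}|\,G^{(a)}(0)} .$$

Conditioning on the layers before $l$ once more, (A) and (5) give

$$v_{l,m,J}\cdot g^l=\rho_{l-1}^{\,s-a}\prod_{j\in J}(w^{l-1}_j\cdot y^{l-1})+O_*\Big(\sqrt{n_1^a/|I_{l,m}|}\Big).$$

The second condition in (3) shows that

$$n_1^a/|I_{l,m}|=K^{a\alpha_1+\beta-\alpha_l+o(1)}\le\eta^2$$

for large $K$. By (6) and Lemma 9, the claim holds with $\vartheta_l=\bar\rho_{l-1}^{\,s-a}\lambda_{l-1}^a$. ■

### Assembling the Network

Split each $q$-tuple $J$ into consecutive pieces $J^1,\dots,J^H$ of lengths $a_1,\dots,a_H$. The piece $J^1$ is a single index. Let $v_{1,m,J^1}$ be the corresponding basis vector, and put $\Theta=\prod_{l\ge2}\vartheta_l$. Define

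$$\Delta(x)=\max_{m,J}\Big|\prod_{l=1}^H\big(v_{l,m,J^l}\cdot g^l(x)\big)-\Theta(x)\Phi_J(x)\Big| .$$

By Lemma 10 and (B), with high probability

$$\|\Delta\|_{L^2(\Omega)}\le K^{-\beta/2+\delta}. \tag{7}$$

Fix a draw for which both (7) and the conclusion of Lemma 8 hold. Neither event depends on the target.

Choose a real function $\psi\in C_c^\infty(\mathbb R^d)$ that equals $1/\Theta$ on $\Omega$, and write $\psi=\int\hat\psi(\xi)e_\xi\,d\xi$. Since $\hat\psi$ is a Schwartz function,

$$\int(1+|\xi|)\,|\hat\psi(\xi-\omega)-\hat\psi(\xi)|\,d\xi\le c\,|\omega| .$$

Here we use the mean value theorem for $|\omega|\le1$ and the triangle inequality for $|\omega|>1$. It follows that, for every $f\in\Gamma$, the function $u=\psi\,(f-f(0))$ satisfies $\int(1+|\xi|)|\hat u|\le c$. After rescaling, Lemma 8 provides tuples $J_m$ and coefficients $c_m$ for $u$. Write $P=\sum_mc_m\Phi_{J_m}$ and $v_{l,m}=v_{l,m,J_m^l}$.

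Add one more channel, $m=0$, that runs through the constant gates. For this channel, let $I_{l,0}=\{1\}$, let $v_{l,0}$ be the first basis vector, and let $c_0=f(0)$. Let the first row of $W^{(1)}$ consist of ones, and let its other rows vanish. Set

$$W^{(l+1)}=\sum_{m=0}^Mv_{l,m}\,\mathbf 1_{I_{l+1,m}}^\top\quad(1\le l<H),\qquad W^{(H+1)}=\sum_{m=0}^Mc_m\,v_{H,m}.$$

The first hidden layer equals $g^1(x)$. Since the blocks are disjoint, induction on $l\ge2$ shows that a unit $k\in I_{l,m}$ has the value $g^l_k\prod_{i<l}(v_{i,m}\cdot g^i)$. The network (1) therefore computes

$$\hat f=f(0)+\sum_{m=1}^Mc_m\prod_{l=1}^H(v_{l,m}\cdot g^l).$$

On $\Omega$ we have $f=f(0)+\Theta u$. Hence, by Lemma 8 and (7),

$$\|f-\hat f\|_{L^2(\Omega)}\le\|\Theta(u-P)\|_{L^2(\Omega)}+\|\Delta\|_{L^2(\Omega)}\sum_{m=1}^M|c_m|\le cK^{-1+\delta},$$

uniformly over $f\in\Gamma$. ■

## Proofs for the Choice of Widths

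### Proof of Theorem 1 (Width Exponent)

The lower bound follows from (2). For the upper bound, take every $a_l=1$, so that $q=H$ and $\beta=2(s+1)H$. For any $\delta>0$, condition (3) holds with

$$\alpha_1=\frac dH+2(s+1)H+\delta,\qquad\alpha_l=\frac dH+6(s+1)H+2\delta\quad(l\ge2).$$

Apply Theorem 4 and let $\delta\to0$. ■

### Proof of Theorem 2 (Product Law)

Part (i) follows from (2). For part (ii) and $l\ge2$, let $a_l^*$ be the largest admissible integer that is at most $\alpha_l/\nu-2$. It exists because $\alpha_l\ge3\nu$, and it satisfies $a_l^*\ge\alpha_l/\nu-4$. The hypothesis therefore gives

$$1+\sum_{l\ge2}a_l^*\ge1+d/\nu.$$

Start from $a_l=1$ for all $l$. Raise one $a_l$ with $l\ge2$ at a time to its next admissible value, without exceeding $a_l^*$, and stop as soon as $q\ge1+d/\nu$.

Put $h=\sqrt{d/(s+1)}$, so that $2\le H\le h$ and $d/\nu=h/4$. Each step increases $q$ by at most two, so

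$$q\le\max\{H,\ h/4+3\}<2h.$$

Hence $\beta<4(s+1)h=\nu$. It follows that $q\nu\ge d+\nu>d+\beta$, and that $\alpha_l\ge(a_l+2)\nu>a_l\nu+2\beta$ for $l\ge2$. Thus (3) holds, and Theorem 4 applies. ■

### Proof of Corollary 3 (Equal Widths)

The lower bound is (2), which holds for arbitrary gates. For the upper bound, put $\varepsilon=n^{-1/\gamma}$. Choose $\alpha_1>d/H+2(s+1)H$ such that $\gamma>\alpha_1+4(s+1)H$, and choose $B$ so that $\Pr(b_k\le2R)=\varepsilon^{-\alpha_1}/n$.

With high probability, the number of live gates is $(1+o(1))\varepsilon^{-\alpha_1}$. Condition on the set of live gates. Their biases are then independent and uniform on $[-2R,2R]$, and the other first-layer units have no effect on $\Omega$. We are left with the original model, with first width $\varepsilon^{-\alpha_1+o(1)}$ and all other widths equal to $\varepsilon^{-\gamma}$. Theorem 4 applies with every $a_l=1$. ■

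## Proofs for the Limits of the Path Count

### Proof of Proposition 5 (Counting Weights)

We use two known results.

- Suppose that a class has $p$ real parameters, and that its value at each input is a polynomial of degree at most $k$ in these parameters. Then its pseudo-dimension is $O(p\log(k+1))$. This follows from Warren's (1968) bound on sign patterns.
- For every class of pseudo-dimension at most $N$, the worst-case $L^2(\Omega)$ error on the unit ball of $W^{k,\infty}(\Omega)$ is at least $c_{k,d}N^{-k/d}$ (Maiorov and Ratsaby 1999).

For fixed gates, (1) has degree $H+1$ in $O(n^2)$ weights. Its worst-case error on the unit ball of $W^{k,\infty}(\Omega)$ is therefore at least $cn^{-2k/d}$. Taking $k=1$ gives the last claim.

Now take $k=\lfloor d/2\rfloor+2>d/2+1$. Every function in the unit ball extends to $H^k(\mathbb R^d)$ with bounded norm. By the Cauchy–Schwarz inequality, the extension lies in a fixed multiple of $\Gamma$. The network class is invariant under scaling, so $\mathcal E\ge cn^{-2k/d}$. Hence $\gamma_s\ge d/(2k)\ge d/(d+4)$. ■

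### Proof of Proposition 6 (Number of Gates versus Mass)

Put $\ell=\lceil d/(2\alpha+1)\rceil$. The unit vectors within distance $K^{-1/2}$ of a given $k$-dimensional subspace have measure $O(K^{-(d-k)/2})$. For $k<\ell$ we have $k\alpha<(d-k)/2$. By a union bound, for large $K$ there is a unit vector $v$ at distance at least $K^{-1/2}$ from every span of fewer than $\ell$ gate directions. Let $\omega=Kv$ and $f(x)=K^{-1}\cos(\omega\cdot x)$, so that $f\in\Gamma$.

Fix a smooth function $\psi\ge0$ of integral one, supported in the interior of $\Omega$. Each monomial $\Phi$ is the product of a polynomial with bounded coefficients and the indicator of a polyhedron with at most $q$ facets. We estimate $\int\psi\Phi\,e_\omega$ by repeated use of the divergence theorem, as in Diaz, Le, and Robins (2016).

Let $F$ be a face of codimension less than $\ell$, and let $\omega_F$ be the component of $\omega$ tangent to $F$. By the choice of $v$, we have $|\omega_F|\ge K^{1/2}$. For any smooth compactly supported $\phi$,

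$$\int_F\phi\,e_\omega=\frac1{i|\omega_F|^2}\Big(\sum_{F'}(\omega_F\cdot\mathbf n_{F'})\int_{F'}\phi\,e_\omega-\int_F(\omega_F\cdot\nabla\phi)\,e_\omega\Big),$$

where $F'$ ranges over the facets of $F$ and $\mathbf n_{F'}$ is the outward unit normal. Each application gains a factor $O(K^{-1/2})$ and raises the codimension by at most one. After $\ell$ applications, we obtain $|\int\psi\Phi\,e_\omega|\le cK^{-\ell/2}$.

On the other hand,

$$\int\psi f\cos(\omega\cdot x)\,dx=\frac{1+o(1)}{2K}.$$

Take $c_0=1/(4\|\psi\|_{L^2})$. If $\|f-P\|_{L^2(\Omega)}\le c_0/K$, then $\int\psi P\cos(\omega\cdot x)\,dx\ge1/(5K)$ for large $K$. The mass of $P$ is therefore at least $cK^{\ell/2-1}\ge cK^{d/(4\alpha+2)-1}$. ■
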